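# THE SPEED-UP OBTAINABLE BY AVERAGING STRINGS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

We ask how fast string-averaging can be made by a good choice of the strings. Consider linearly regular feasibility problems with $m\ge 8$ convex sets and regularity constant $\kappa$, and schemes which run $M$ fixed strings of relaxed orthogonal projections, with no index repeated in a string, and average points along them. For $M\le (m/\log m)^{2/3}$, the largest fraction of the squared distance to the solution set that one iteration can be guaranteed to remove is of order $\min\{1,M/\kappa^2\}$. Explicit strings attain this order, and for no $M$ can it be exceeded. If only end-points are averaged and $2\le M\le\sqrt m$, we attain it up to a factor $\sqrt{\log M}$. If, in addition, the projections are unrelaxed and $\kappa^2\ge M$, then $M$ suitable strings improve on the best single string by a factor of order at least $M^2/\log M$.

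## 1. INTRODUCTION

Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbf R^n$ with nonempty intersection $C$. To find a point of $C$, Censor, Elfving and Herman [5] proposed to project sequentially along several *strings* of sets, in parallel, and to average the results. Their method converges whichever strings are chosen, as long as every set is used. The later estimates of its rate that we know of show no benefit from adding strings (see Section 4). This suggests a question. If each of $M$ processors runs through a fixed string, and they communicate once per iteration, how much progress can an iteration be guaranteed to make?

For $t=1,\dots,M$, let the string $I_t=(i^t_1,\dots,i^t_{m(t)})$ be a list of distinct elements of $\{1,\dots,m\}$. With $P_i$ the orthogonal projection onto $C_i$, put

$$R_ix=x+\theta_i(P_ix-x),\qquad 0<\theta_i<2. \tag{1}$$

Give the initial segment of $I_t$ of length $\ell$, for $0\le \ell\le m(t)$, a weight $\omega_{t,\ell}\ge0$. The weights sum to one, and every index must occur in some segment of positive weight.

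**Algorithmic Scheme**

**Initialization:** choose any $x^{(0)}\in\mathbf R^n$.

**Iterative Step:** (i) run along each string, producing the points

$$T_{t,\ell}x^{(k)}=R_{i^t_\ell}\cdots R_{i^t_1}x^{(k)},\qquad 0\le\ell\le m(t), \tag{2}$$

(ii) and form their average

$$x^{(k+1)}=Tx^{(k)}=\sum_{t,\ell}\omega_{t,\ell}\,T_{t,\ell}x^{(k)}. \tag{3}$$

This is the relaxed method of [5, Case II], with the initial segments regarded as strings. They require no further projections or processors, so we do not count them separately, and we call $M$ the *width* of the scheme. Its *work* is $W=\sum_t m(t)$, so that $m\le W\le Mm$. An *end-point scheme* puts weight only on the whole strings. The operator $\frac1m(P_1+P_2P_1+\dots+P_m\cdots P_1)$ of Bauschke and Borwein [3], which inspired [5], has width one.

Write $d(x)$ and $d_i(x)$ for the distances from $x$ to $C$ and to $C_i$. The family of sets is *$\kappa$-regular*, where $\kappa\ge1$, if for all $x$

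$$d(x)^2\le\frac{\kappa^2}{m}D(x),\qquad\text{where } D(x)=\sum_{i=1}^m d_i(x)^2. \tag{4}$$

The *gain* $\gamma=\gamma(\kappa)$ of a scheme is the largest number in $[0,1]$ such that

$$d(Tx)^2\le(1-\gamma)\,d(x)^2 \tag{5}$$

for every dimension $n$, every $\kappa$-regular family and every $x$. Thus the strings, weights and relaxation parameters are fixed before the sets are known. Throughout, $m\ge8$, and $c,c_1,c_2$ denote positive absolute constants whose values may differ between statements.

We construct strings for two cases.

**Case A.** All points along the strings are averaged. For $M\le(m/\log m)^{2/3}$ we give explicit strings for which $\theta_i=M/m$ yields $\gamma\ge c\min\{1,M/\kappa^2\}$.

**Case B.** Only end-points are averaged. For $2\le M\le\sqrt m$ we give at most $M$ explicit strings which, suitably relaxed, yield $\gamma\ge c\min\{1,M/\kappa^2\}/\sqrt{\log M}$. Without relaxation, and for $\kappa^2\ge M$, they yield $\gamma\ge cM^2/(m\kappa^2\log M)$, whereas one string yields at most $4\pi^2/(m\kappa^2)$.

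In the opposite direction we prove that every scheme has $\gamma\le10^4\,W/(m\kappa^2)$. Together with Case A this gives our main result: up to absolute constant factors,

$$\sup\{\gamma(\kappa)\mid\text{schemes of width }M\}\ \asymp\ \min\{1,M/\kappa^2\},\qquad 1\le M\le (m/\log m)^{2/3}. \tag{6}$$

Splitting the sets among $M$ disjoint strings gives $W=m$, and hence a gain of order at most $1/\kappa^2$, however large $M$ is. The speed-up in (6) comes from strings which visit the same sets in very different orders.

Section 2 treats Cases A and B. Section 3 proves the limit on the gain. It also shows that the order $M/\kappa^2$ cannot be exceeded over many iterations, provided that $m\ge32$, all $\theta_i\le3/2$, and $\kappa$ is large. Earlier work and open problems are discussed in Section 4. The Appendix in Section 5 supplies the arithmetic needed in Case A.

## 2. PROOFS OF THE RATES OF CONVERGENCE

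Both cases are studied under the following assumptions.

**Assumption 1.** The family $\{C_i\}_{i=1}^m$ is $\kappa$-regular.

**Assumption 2.** All relaxation parameters have the same value $\theta\in(0,1]$.

It will be convenient to append copies of $\mathbf R^n$ to the family. This changes neither $C$ nor $D$. The corresponding operators are the identity and can be deleted from the strings. The letter $m$ always denotes the original number of sets.

Let $y,u\in\mathbf R^n$, and call $g=y-P_iy$ the *residual* of the step from $y$ to $R_iy=y-\theta g$. Since $\langle g,P_iy-P_iu\rangle\ge0$, we have $\langle g,y-u\rangle\ge\|g\|^2-\|g\|d_i(u)$. Expanding the square and using $\theta\le1$ gives

$$\|R_iy-u\|^2\le\|y-u\|^2-\theta\|g\|^2+2\theta\|g\|\,d_i(u). \tag{7}$$

In both proofs we fix $x$ and write $x^+=Tx$. We denote by $g_{t,i}$ the residual at the set $C_i$ in the $t$th string, and put

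$$G=\frac1M\sum_{t,i}\|g_{t,i}\|^2,\qquad \Delta=d(x)^2-d(x^+)^2 .$$

The aim is an inequality $d(x^+)^2\le B\Delta$, which implies $\gamma\ge1/(1+B)$. We obtain it by applying (4) at an average of points of the strings.

### 2.1. Case A: Averaging Along Arithmetic Strings

Choose a prime $p$ with $2m<p<4m$, put $N=(p-1)/2$, and enlarge the family to $N$ sets. Let $\mathbf Z_p$ be the integers modulo $p$, and let $|j|_p$ be the distance from $j$ to the nearest multiple of $p$. Given *multipliers* $a_1,\dots,a_M$ not divisible by $p$, define

$$I_t=\big(|a_t|_p,\ |2a_t|_p,\ \dots,\ |Na_t|_p\big). \tag{8}$$

Each $I_t$ is a permutation of $1,\dots,N$. Half of the weight goes to the end-points, and half is spread along the strings:

$$Tx=\frac1{2M}\sum_{t=1}^M T_{t,N}x+\frac1{2MN}\sum_{t=1}^M\sum_{j=1}^N T_{t,j}x. \tag{9}$$

The multipliers enter the estimate only through the number

$$S=\max_{\xi\in\mathbf Z_p\setminus\{0\}}\ \sum_{t=1}^M\Big(1+\frac{|a_t\xi|_p^2}{\theta m}\Big)^{-1}. \tag{10}$$

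Roughly, $S$ counts the strings along which one Fourier mode on the index set can vary slowly.

**Theorem 2.1** *If Assumptions 1 and 2 hold and $\theta\ge M/m$, then the scheme (8)–(9) has*

$$\gamma\ge\frac1{7+(8+24S)\kappa^2/M}. \tag{11}$$

**Proof.** Write $y^t_j=T_{t,j}x$ and

$$V=\frac1{MN}\sum_{t=1}^M\sum_{j=1}^N\|y^t_j-x^+\|^2,\qquad E=\theta G+V.$$

Let $z$ be the point of $C$ nearest to $x$. By (7), every $\|y^t_j-z\|^2$ is at most $d(x)^2$, and the mean over $t$ of $\|y^t_N-z\|^2$ is at most $d(x)^2-\theta G$. The identity

$$\|x^+-z\|^2=\sum_{t,j}\omega_{t,j}\|y^t_j-z\|^2-\sum_{t,j}\omega_{t,j}\|y^t_j-x^+\|^2$$

therefore gives

$$E\le2\Delta. \tag{12}$$

Extend each string to an even function on $\mathbf Z_p$ by setting $Y_t(j)=y^t_{|j|_p}-x^+$ for $j\ne0$, and $Y_t(0)=Y_t(1)$. Since also $Y_t(N+1)=Y_t(N)$, we have

$$\sum_{t}\sum_{j\in\mathbf Z_p}\|Y_t(j)\|^2\le3MNV,\qquad \sum_{t}\sum_{j\in\mathbf Z_p}\|Y_t(j+1)-Y_t(j)\|^2\le2\theta^2MG. \tag{13}$$

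Define

$$F(i)=\frac1M\sum_{t=1}^M Y_t(a_t^{-1}i),\qquad \bar F=\frac1p\sum_{i\in\mathbf Z_p}F(i),\qquad u=x^++\bar F .$$

By convexity and (13), $\|\bar F\|^2\le3NV/p\le 3V/2$.

For $1\le i\le N$, the point $x^++F(i)$ is the mean of the $M$ points which the strings reach immediately after using $C_i$. The $t$th of these is within $\|g_{t,i}\|$ of $C_i$. Since $d_i^2$ is convex and $F$ is even,

$$D(u)\le2G+2\sum_{i=1}^N\|F(i)-\bar F\|^2\le 2G+\sum_{i\in\mathbf Z_p}\|F(i)-\bar F\|^2. \tag{14}$$

We estimate the last sum with the Fourier transform $\hat Y(\xi)=\sum_jY(j)\exp(-2\pi\sqrt{-1}\,j\xi/p)$. We have $\hat F(\xi)=\frac1M\sum_t\hat Y_t(a_t\xi)$. For $\xi\neq0$, the Cauchy–Schwarz inequality and (10) give

$$\|\hat F(\xi)\|^2\le\frac S{M^2}\sum_{t=1}^M\Big(1+\frac{|a_t\xi|_p^2}{\theta m}\Big)\|\hat Y_t(a_t\xi)\|^2 .$$

Sum this over $\xi\ne0$. Parseval's identity and the inequality $|\exp(2\pi\sqrt{-1}\,\xi/p)-1|\ge4|\xi|_p/p$ yield

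$$\sum_{i\in\mathbf Z_p}\|F(i)-\bar F\|^2\le\frac S{M^2}\sum_{t}\sum_{j\in\mathbf Z_p}\Big(\|Y_t(j)\|^2+\frac{p^2}{16\theta m}\|Y_t(j+1)-Y_t(j)\|^2\Big).$$

By (13) and $p<4m$, the right-hand side is at most $(S/M)(6mV+2m\theta G)\le6SmE/M$. Also $G\le E/\theta\le mE/M$. Hence (14) gives $D(u)\le(2+6S)mE/M$. Finally, by (4) and (12),

$$d(x^+)^2\le2d(u)^2+2\|\bar F\|^2\le\Big((4+12S)\frac{\kappa^2}M+3\Big)E\le\Big((8+24S)\frac{\kappa^2}M+6\Big)\Delta. \qquad\blacksquare$$

Lemma 5.1 of the Appendix shows how to keep $S$ bounded. Inserting it into (11), we obtain the following.

**Corollary 2.2** *(i) If $M\le(m/\log m)^{2/3}$, $\theta=M/m$, and the multipliers are the primes specified in Lemma 5.1(i), then $\gamma\ge c\min\{1,M/\kappa^2\}$.*

*(ii) If $0<\eta\le1/2$ and $M\le m^{1/2-\eta}$, then there are multipliers for which unrelaxed projections give $\gamma\ge c\,\eta\min\{1,M/\kappa^2\}$.*

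### 2.2. Case B: Averaging End-Points Only

In an end-point scheme the spread $V$ of the intermediate points is no longer controlled by (12). We control it instead by following the strings over windows of doubling length.

Let $M$ be a prime with $M(M-1)\le m$. Put $h=\lceil m/(M(M-1))\rceil$ and $b=h(M-1)$, so that $m\le bM\le2m$, and enlarge the family to $bM$ sets. Distribute the indices among the *cells* $(\alpha,\beta)\in\mathbf Z_M\times(\mathbf Z_M\setminus\{0\})$, with $h$ indices in each cell. For $t=1,\dots,M$ and $s=0,\dots,M-1$, let the *block* $B_{t,s}$ consist of the $b$ indices whose cell satisfies

$$\alpha+t\beta\equiv s\pmod M. \tag{15}$$

The string $I_t$ runs through $B_{t,0},B_{t,1},\dots,B_{t,M-1}$, in any order within each block. The $M$ end-points are averaged with equal weights. Note that for each fixed $s$ the blocks $B_{1,s},\dots,B_{M,s}$ also partition the indices.

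**Theorem 2.3** *Let Assumptions 1 and 2 hold, and put $\Lambda=\lfloor\log_2(M+1)\rfloor$ and $\psi=(\theta b)^{-1}+\theta b\Lambda$. Then this end-point scheme has*

$$\gamma\ge\frac{10^{-4}}{\psi\,(1+\kappa^2/M)}. \tag{16}$$

**Proof.** Let $w_{t,s}$ be the point at which the $t$th string enters $B_{t,s}$, and let $w_{t,M}$ be its end-point. Define

$$G_s=\frac1M\sum_t\sum_{i\in B_{t,s}}\|g_{t,i}\|^2,\qquad v_s(u)=\frac1M\sum_t\|w_{t,s}-u\|^2 .$$

By (7) and convexity, $\theta G\le\Delta$. For any $u$ and $s<s'$, we obtain from (7), the Cauchy–Schwarz inequality and the partition property that

$$v_{s'}(u)\le v_s(u)+2\theta\Big(\sum_{s\le l<s'}G_l\Big)^{1/2}\Big(\frac{s'-s}M\,D(u)\Big)^{1/2}. \tag{17}$$

Next consider a window $K\subseteq\{0,\dots,M-1\}$ with $L\ge1$ elements. Let $u$ be the mean of the $ML$ points $w_{t,s}$ with $s\in K$, let $V=\frac1L\sum_{s\in K}v_s(u)$, and let $\Gamma=\sum_{s\in K}G_s$. We claim that

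$$D(u)\le\frac{2M}L\big((1+\theta b)^2\Gamma+2bV\big). \tag{18}$$

Put $f_t(s)=w_{t,s}-u$ for $s\in K$, and $f_t(s)=0$ otherwise. For an index $i$ in the cell $(\alpha,\beta)$, exactly $L$ pairs $(t,s)$ satisfy $s\in K$ and $i\in B_{t,s}$. The mean of the corresponding points $w_{t,s}$ is $u+\frac1L\sum_tf_t(\alpha+t\beta)$. By convexity of $d_i^2$, summation over $i$ gives

$$D(u)\le\frac2L\sum_t\sum_{s\in K}\sum_{i\in B_{t,s}}d_i(w_{t,s})^2+\frac{2h}{L^2}\sum_{(\alpha,\beta)\in\mathbf Z_M^2}\Big\|\sum_tf_t(\alpha+t\beta)\Big\|^2. \tag{19}$$

For $i\in B_{t,s}$ we have $d_i(w_{t,s})\le\|g_{t,i}\|+\theta\sum_{i'\in B_{t,s}}\|g_{t,i'}\|$. The triple sum in (19) is therefore at most $(1+\theta b)^2M\Gamma$. For $t\ne t'$ the map $(\alpha,\beta)\mapsto(\alpha+t\beta,\alpha+t'\beta)$ is a bijection of $\mathbf Z_M^2$, so the last sum in (19) equals

$$M\sum_{t,s}\|f_t(s)\|^2+\Big\|\sum_{t,s}f_t(s)\Big\|^2-\sum_t\Big\|\sum_sf_t(s)\Big\|^2 .$$

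The middle term vanishes by the choice of $u$, so this is at most $M^2LV$. Since $hM\le2b$, (18) follows.

Now put $J=\Lambda-1$ and use the windows $K_j=\{2^j-1,\dots,2^{j+1}-2\}$, for $0\le j\le J$. Denote their quantities by $u_j,V_j,\Gamma_j$. Then $V_0=0$ and $M\le4\cdot2^J$. Put also $K_{J+1}=\{M\}$, $u_{J+1}=x^+$, $V_{J+1}=v_M(x^+)$ and $\Gamma_{J+1}=G-\sum_{j\le J}\Gamma_j$.

Apply (17) with $u=u_j$, $s\in K_j$ and $s'\in K_{j+1}$. Here $s'-s\le4\cdot2^j$. Averaging over $s$ and $s'$ and using (18), we get, for $0\le j\le J$,

$$V_{j+1}+\|u_{j+1}-u_j\|^2\le V_j+2\theta\sqrt{\Gamma_j+\Gamma_{j+1}}\,\Big((1+\theta b)\sqrt{8\Gamma_j}+4\sqrt{bV_j}\Big). \tag{20}$$

Let $\Phi$ be the largest of the left-hand sides. Telescoping (20) and using the Cauchy–Schwarz inequality gives

$$\Phi\le8\theta(1+\theta b)G+8\theta\sqrt{2b\Lambda G\Phi}\le8\theta(1+\theta b)G+64\theta^2b\Lambda G+\Phi/2 .$$

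Since $\psi\ge2$, it follows that $\Phi\le(16+144\,\theta b\Lambda)\theta G\le152\,\psi\Delta$. Moreover $(1+\theta b)^2\le2\theta b\psi$, so (18) yields

$$D(u_J)\le8\big((1+\theta b)^2G+2b\Phi\big)\le2448\,b\psi\Delta .$$

By (4) and $b\le2m/M$ we conclude that

$$d(x^+)^2\le2d(u_J)^2+2\Phi\le(9792\,\kappa^2/M+304)\,\psi\Delta. \qquad\blacksquare$$

The choice $\theta=1/(b\sqrt\Lambda)$ gives $\psi=2\sqrt\Lambda$, and $\theta=1$ gives $\psi\le4m\Lambda/M$. If $M$ is not prime we replace it by a prime in $(M/2,M]$.

**Corollary 2.4** *For $2\le M\le\sqrt m$ there are end-point schemes with at most $M$ strings, the first relaxed and the second unrelaxed, which have, respectively,*

$$\gamma\ge\frac{c}{\sqrt{\log M}}\min\Big\{1,\frac M{\kappa^2}\Big\}\qquad\text{and}\qquad\gamma\ge\frac{cM}{m\log M}\min\Big\{1,\frac M{\kappa^2}\Big\}. \tag{21}$$

For comparison, consider the unrelaxed end-point scheme with the single string $(1,\dots,m)$, and the familiar example of slowly turning lines. Let $\kappa^2\ge2$ and $\sin\varphi=1/\kappa$, and let $C_i\subset\mathbf R^3$ be the line spanned by

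$$q_i=\big(\cos\varphi,\ \sin\varphi\cos(2\pi i/m),\ \sin\varphi\sin(2\pi i/m)\big).$$

The quadratic form $D/m$ has eigenvalues $\kappa^{-2}$ and $1-\kappa^{-2}/2$, so the family is $\kappa$-regular with $C=\{0\}$. Since $\langle q_i,q_{i+1}\rangle\ge1-2\pi^2/(m\kappa)^2$, starting at $q_m$ shows that $\gamma\le4\pi^2/(m\kappa^2)$. For $\kappa^2\ge M$, the second bound in (21) is larger by a factor of order $M^2/\log M$.

## 3. A LIMIT FOR EVERY CHOICE OF STRINGS

We now fix an arbitrary scheme of width $M$ and construct subspaces on which it is slow. Each string is given its own plane, in which the subspaces turn at a constant speed as that string proceeds. The speeds are random. Averaging over a speed replaces the rotation by a contraction, and the resulting product can be estimated however the strings interleave. The estimate we need is the following. Complex inner products are linear in the first argument.

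**Lemma 3.1** *Let $e$ be a unit vector, and let $L_1,\dots,L_s$ be self-adjoint operators of norm at most one. Suppose that $L_j(e+w_j)=e+w_j-h_j$, where all $w_j$ and $h_j$ are orthogonal to $e$. Put $w_0=w_{s+1}=h_0=0$ and $\sigma=\sum_{j=0}^s(\|w_{j+1}-w_j\|+\|h_j\|)$. Then $|1-\langle L_s\cdots L_1e,e\rangle|\le\sigma^2$.*

**Proof.** The vectors $\zeta_j=w_j-w_{j+1}-h_j$ are orthogonal to $e$, and $\sum_j\|\zeta_j\|\le\sigma$. Telescoping gives

$$L_s\cdots L_1e-e=\sum_{j=0}^sL_s\cdots L_{j+1}\zeta_j,$$

so $\|L_s\cdots L_1e-e\|\le\sigma$. Apply this conclusion to the reversed list $L_s,\dots,L_{j+1}$, whose value of $\sigma$ is no larger, by the triangle inequality. We get $\|L_{j+1}\cdots L_se-e\|\le\sigma$. Hence

$$|\langle L_s\cdots L_{j+1}\zeta_j,e\rangle|=|\langle\zeta_j,L_{j+1}\cdots L_se-e\rangle|\le\sigma\|\zeta_j\|,$$

and summation over $j$ completes the proof. ■

We work in $\mathbf C^{2M+1}$, identified with $\mathbf R^{4M+2}$, with orthonormal basis $e,e_1,\dots,e_M,f_1,\dots,f_M$. The construction uses two disjoint sets of indices $A$ and $Z$, with $m_A=|A|\ge8$, a positive nondecreasing function $r$ on $\{0,\dots,m_A\}$, a number $\varepsilon>0$, and complex numbers $z_1,\dots,z_M$ of modulus one.

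For each $t$ choose a bijection $j_t:A\to\{1,\dots,m_A\}$ which numbers the elements of $A\cap I_t$ first, in the order of $I_t$. For $i\in A$ define

$$C_i=\operatorname{span}_{\mathbf C}\Big\{e+\varepsilon\,r(j_t(i))\big(e_t+z_t^{-j_t(i)}f_t\big)\ \Big|\ t\text{ such that } i\in I_t\Big\}. \tag{22}$$

For $i\in Z$ let $C_i=\mathbf Ce$. Let the remaining sets be the whole space. All $R_i$ are then self-adjoint and of norm at most one. Put

$$Q_i=\sum_{t:\,i\in I_t}r(j_t(i))^{-2},\qquad Q=\frac1{m_A}\sum_{i\in A}Q_i,\qquad\Theta=\sum_{i\in Z}\theta_i,\qquad X_{t,\ell}=1-\operatorname{Re}\langle T_{t,\ell}e,e\rangle\ge0 .$$

Let $\nu_{t,\ell}$ be the number of elements of $A$ among the first $\ell$ entries of $I_t$. Call $z=(z_1,\dots,z_M)$ *admissible* if $|1-z_t|\ge4/m_A$ for all $t$.

**Lemma 3.2** *(i) If $z$ is admissible, then $C=\{0\}$, and the family is $\kappa$-regular whenever $\kappa^2\ge(m/m_A)(6+10Q/\varepsilon^2)$.*

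*(ii) There is a probability distribution on the admissible $z$ under which, for all $t$ and $\ell$,*

$$\mathbf E\,X_{t,\ell}\le2(11+2\Theta)^2\varepsilon^2r(\nu_{t,\ell})^2. \tag{23}$$

**Proof.** (i) Write $x=x_0e+\sum_t(\alpha_te_t+\beta_tf_t)$ and $\delta^2=\frac1{m_A}\sum_{i\in A}d_i(x)^2$. For $i\in A$, the coordinates of every point of $C_i$ satisfy

$$\beta_t=z_t^{-j_t(i)}\alpha_t\quad(1\le t\le M),\qquad\varepsilon x_0=\sum_{t:\,i\in I_t}\frac{\alpha_t}{r(j_t(i))}. \tag{24}$$

The first $M$ equations have orthogonal normals of length $\sqrt2$. For arbitrary $x$, therefore, $d_i(x)^2\ge\frac12\sum_t|\beta_t-z_t^{-j_t(i)}\alpha_t|^2$. The mean of $z_t^{-j}$ over $j=1,\dots,m_A$ has modulus at most $2/(m_A|1-z_t|)\le1/2$. Averaging over $i\in A$ thus gives $\|\alpha\|^2+\|\beta\|^2\le4\delta^2$.

The last equation in (24) implies that

$$\varepsilon|x_0|\le\sqrt{\varepsilon^2+Q_i}\;d_i(x)+\sqrt{Q_i}\,\|\alpha\| .$$

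Averaging again, we get $\varepsilon|x_0|\le(\sqrt{\varepsilon^2+Q}+2\sqrt Q)\delta$. Hence $\|x\|^2\le(6+10Q/\varepsilon^2)\delta^2$. Since $\delta^2\le D(x)/m_A$, this proves (i).

(ii) Let $\rho=1-8/m_A$. The Poisson distribution on the unit circle has density $(1-\rho^2)/|\zeta-\rho|^2$ with respect to normalized arc length. Under it, the mean of a polynomial in $\zeta$ is its value at $\rho$. The density is at most $m_A/4$, and the arc $|1-\zeta|<4/m_A$ has normalized length at most $2/m_A$. So this arc has probability at most $1/2$. Choose the $z_t$ independently from the Poisson distribution conditioned to avoid the arc.

Fix $t$, $\ell$ and all $z_{t'}$ with $t'\ne t$. Since $X_{t,\ell}\ge0$, it suffices to bound its mean over an unconditioned $z_t$ by half of the right-hand side of (23).

Let $U$ multiply $f_t$ by $z_t$ and fix the other basis vectors. For $i\in A$ we have $R_i=U^{-j_t(i)}R_i'U^{j_t(i)}$, where $R'_i$ is the operator obtained for $z_t=1$. The other $R_i$ commute with $U$ and do not depend on $z_t$. Along $I_t$ the numbers $j_t(i)$ are $1,2,3,\dots$, and $Ue=e$. Consequently $\langle T_{t,\ell}e,e\rangle$ is unchanged when each factor $R_i$ with $i\in A$ is replaced by $R_i'U$. It is therefore a polynomial in $z_t$. Its mean is obtained by replacing $U$ with the self-adjoint operator $U_\rho$ which multiplies $f_t$ by $\rho$.

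We apply Lemma 3.1 to this product, omitting identity factors. To the factors $U_\rho$ and $R_i'$ with $j_t(i)=j$ we attach $w=\varepsilon r(j)(e_t+f_t)$. Then $h=0$ for $R_i'$, by (22), and $\|h\|=8\varepsilon r(j)/m_A$ for $U_\rho$. To a factor $R_i$ with $i\in Z$ we attach the preceding $w$, or zero if there is none, and then $h=\theta_iw$. As $r$ is nondecreasing,

$$\sigma\le(2\sqrt2+8+\sqrt2\,\Theta)\,\varepsilon r(\nu_{t,\ell})\le(11+2\Theta)\,\varepsilon r(\nu_{t,\ell}). \qquad\blacksquare$$

**Theorem 3.3** *For all strings, weights and relaxation parameters $\theta_i\in(0,2)$, and all $\kappa\ge1$,*

$$\gamma\le10^4\,\frac W{m\kappa^2}\le10^4\,\frac M{\kappa^2}. \tag{25}$$

**Proof.** Since $W\ge m$ and $\gamma\le1$, we may assume that $\kappa^2\ge12$. Take $A=\{1,\dots,m\}$, $Z=\emptyset$ and $r\equiv1$, so that $Q=W/m$, and let $\varepsilon^2=20Q/\kappa^2$. By Lemma 3.2 some admissible $z$ gives a $\kappa$-regular family with $C=\{0\}$ and $1-\operatorname{Re}\langle Te,e\rangle\le242\,\varepsilon^2$. Then

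$$\|Te\|^2\ge2\operatorname{Re}\langle Te,e\rangle-1\ge1-9680\,Q/\kappa^2. \qquad\blacksquare$$

Theorem 3.3 and Corollary 2.2(i) prove (6). A slow first iteration could conceivably be followed by fast ones. The next theorem uses the indices in $Z$ to keep all iterates close to the slow direction.

**Theorem 3.4** *There is an absolute constant $c_2$ with the following property. Let $m\ge32$, and fix a scheme of width $M$ with all $\theta_i\le3/2$. For every sufficiently large $\kappa$, depending on the scheme, there are a $\kappa$-regular family of subspaces of $\mathbf R^{4M+2}$ and a point $x^{(0)}\notin C$ such that*

$$d(x^{(k)})\ge(1-c_2M/\kappa^2)^k\,d(x^{(0)})\qquad\text{for all }k\ge0. \tag{26}$$

**Proof.** Let $\lambda_i\in(0,1]$ be the total weight of the segments which contain $i$. Put

$$\mu=\sum_{i\in Z}\theta_i\lambda_i,\qquad\chi=\max\{\|Te-e\|,\ \|T^*e-e\|\}.$$

We first choose $A$, $Z\ne\emptyset$ and $r$, independently of $\varepsilon$, so that $m_A\ge\max\{8,m/5\}$, $\Theta\le3$ and $Q\le M$, and so that for every $\varepsilon$ some admissible $z$ satisfies

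$$1-\operatorname{Re}\langle Te,e\rangle\le c_1\varepsilon^2,\qquad\chi^2\le c_1\varepsilon^2\mu. \tag{27}$$

List the indices in order of nonincreasing $\lambda_i$, and let $H$ consist of the first $\lceil m/2\rceil$.

Suppose that $\sum_{i\in H}\theta_i\ge1$. Let $Z$ be the shortest initial part of the list with $\Theta\ge1$, so that $\Theta\le5/2$, and let $A$ be its complement. Put

$$\bar\nu=\sum_{i\in A}\lambda_i=\sum_{t,\ell}\omega_{t,\ell}\nu_{t,\ell},\qquad r(j)=\frac{\bar\nu+j}{\sqrt{m_A\bar\nu}} .$$

Then $\bar\nu/m_A\le\min\{1,\mu\}$ and $Q\le M\bar\nu\sum_{j\ge1}(\bar\nu+j)^{-2}\le M$. Furthermore,

$$\sum_{t,\ell}\omega_{t,\ell}\,r(\nu_{t,\ell})=2\sqrt{\bar\nu/m_A}\le2\sqrt\mu,\qquad\sum_{t,\ell}\omega_{t,\ell}\,r(\nu_{t,\ell})^2\le2r(m_A)\sqrt{\bar\nu/m_A}\le4 .$$

Since $\|T_{t,\ell}\|\le1$, both $T_{t,\ell}$ and its adjoint move $e$ by at most $\sqrt{2X_{t,\ell}}$. Hence (23) and Jensen's inequality give $\mathbf E\chi\le c\,\varepsilon\sqrt\mu$ and $\mathbf E(1-\operatorname{Re}\langle Te,e\rangle)\le c\,\varepsilon^2$. By Markov's inequality, for some $z$ neither quantity exceeds three times its bound. This gives (27).

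Suppose instead that $\sum_{i\in H}\theta_i<1$. Let $A$ consist of the $\lfloor m/4\rfloor$ elements of $H$ with the smallest values of $\theta_i\lambda_i$. Let $Z=H\setminus A$ and $r\equiv1$, so that $Q\le M$ and $\mu\le\Theta<1$. The first inequality in (27) holds for some $z$ by (23). For $i\in A$ we have $\|R_ie-e\|\le\sqrt2\,\varepsilon\theta_i$, and the other $R_i$ fix $e$. Thus, for every $z$,

$$\chi\le\sqrt2\,\varepsilon\sum_{i\in A}\theta_i\lambda_i\le\sqrt2\,\varepsilon\mu\le\varepsilon\sqrt{2\mu},$$

which gives the second inequality.

Now take $\varepsilon^2=100M/\kappa^2$, and choose $z$ as in (27). By Lemma 3.2(i) the family is $\kappa$-regular once $\kappa^2\ge60$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. Each $R_i$ is self-adjoint and moves $e$ by $O(\varepsilon)$, where the implied constants depend on the scheme but not on $z$. Therefore $R_i\Pi=\Pi R_i\Pi+O(\varepsilon)$, and

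$$\|T_{t,\ell}\Pi\|\le\prod_{j\le\ell}\|R_{i^t_j}\Pi\|+O(\varepsilon).$$

For $i\in Z$ we have $\|R_i\Pi\|=|1-\theta_i|\le\exp(-\theta_i/3)$, because $\theta_i\le3/2$. Since $\exp(-s/3)\le1-s/6$ for $0\le s\le3$, averaging gives

$$\|T\Pi\|\le1-\mu/6+O(\varepsilon)\le1-\mu/8$$

for large $\kappa$.

Put $\tau=16\chi/\mu$, and consider the cone of points $x=x_0e+y$ with $y\perp e$ and $\|y\|\le\tau|x_0|$. For such a point write $Tx=x_0'e+y'$ with $y'\perp e$. Then $x_0'=\langle Te,e\rangle x_0+\langle y,T^*e-e\rangle$, and by (27),

$$|x_0'|\ge(1-17c_1\varepsilon^2)|x_0|,\qquad\|y'\|\le\big(\chi+(1-\mu/8)\tau\big)|x_0|=(1-\mu/16)\,\tau|x_0| .$$

When $\kappa$ is so large that $17c_1\varepsilon^2\le\mu/16$, the cone is mapped into itself. Starting from $x^{(0)}=e$, we obtain (26) with $c_2=1700c_1$. ■

## 4. DISCUSSION AND SOME OPEN PROBLEMS

The closest earlier result is due to Bargetz, Reich and Zalas [1, Theorem 9]; see also [2] for extrapolated methods. They assume that $d(x)\le\kappa_\infty\max_id_i(x)$ on a suitable ball. For unrelaxed end-point schemes they obtain (5) with $\omega/(2L\kappa_\infty^2)$ in place of $\gamma$, where $\omega$ is the smallest weight and $L$ the greatest length of a string. Since the strings cover all indices, this is at most $1/(2m\kappa_\infty^2)$, which is the order already known for the simultaneous method [4].

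Their hypothesis implies (4) on that ball with $\kappa^2=m\kappa_\infty^2$. This suffices for our proofs, which use (4) only at convex combinations of points of the strings. So, under their hypothesis, the scheme of Corollary 2.2(i) improves the guarantee by a factor of order $M$. The first scheme of Corollary 2.4 improves it by a factor of order $M/\sqrt{\log M}$. The theorem in [1] applies to arbitrary and varying strings, whereas ours depend on the choice of the strings. For the simultaneous method on subspaces, the exact error bound was found by Reich and Zalas [9].

The condition number in (4) is the usual one for randomized projections; see Necoara, Richtárik and Patrascu [8]. It gives the simultaneous method a gain of at least $1/\kappa^2$. By Theorem 3.3, no scheme improves on that method's gain per unit of work by more than a constant factor. What well-chosen strings save is communication: in the range of (6), one averaging step achieves the order of progress guaranteed for $M$ simultaneous iterations.

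Gaps between deterministic and random orders are known in related settings. Woodworth and Srebro [12] proved oracle lower bounds for finite sums. For coordinate descent, Sun and Ye [11] showed how slow a cyclic order can be, and Li and Sun [6] showed that fresh random permutations match independent sampling. Yun, Rajput and Sra [13] analyzed averages of parallel, randomly shuffled gradient passes. Their synchronized shuffling has the partition property noted after (15). The proof of (18) uses, in addition, the classical orthogonality of the parallel classes of a finite affine plane. The averaging in Lemma 3.2 is a form of spectral averaging, as in Simon and Wolff [10]. The spacing of fractions used in the Appendix is familiar from the large sieve [7].

Several questions remain open. For $M$ beyond $(m/\log m)^{2/3}$ the bound (25) still holds, but we do not know how far the linear speed-up continues. For end-point schemes with $M\le\sqrt m$, our bounds differ by a factor $\sqrt{\log M}$. For unrelaxed end-point schemes the gap is larger, and we have not shown that the second bound in (21) is optimal. We also do not know whether Theorem 3.4 holds with an absolute constant for relaxation parameters approaching 2. Repeated indices within a string, and the Bregman projections of [5, Case I], have not been treated. All our results concern the worst case, and the constants have not been optimized.

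## 5. APPENDIX: THE CHOICE OF MULTIPLIERS

Let $p$, $N$ and $S$ be as in Section 2.1. Let $X$ be the least integer with $X\ge2M$ such that $(X/2,X]$ contains at least $M+1$ primes. By the prime number theorem, $X\le cM\log(2M)$.

**Lemma 5.1** *(i) Let $\theta=M/m$, and let $a_1,\dots,a_M$ be distinct primes in $(X/2,X]$ other than $p$. Then $S\le3+2\pi X\sqrt M/p$. In particular, $S$ is bounded by an absolute constant for $M\le(m/\log m)^{2/3}$.*

*(ii) If $\theta=1$ and $M\le m^{1/2-\eta}$, where $0<\eta\le1/2$, then there are multipliers with $S\le3/\eta$.*

**Proof.** (i) Fix $\xi\ne0$, and let $s_t$ be the residue of $a_t\xi$ modulo $p$ of least absolute value. We must bound $\sum_t(1+s_t^2/M)^{-1}$. Each term with $|s_t|>M$ is less than $1/M$, so these terms contribute at most one.

For the remaining terms $0<|s_t|\le M<a_t$. The fractions $s_t/a_t$ are thus in lowest terms, and hence distinct. Since $p$ divides $s_ta_{t'}-s_{t'}a_t$, any two of them differ by at least $p/X^2$. Among those of a given sign, the $(j+1)$st in order of absolute value therefore has $|s_t|\ge jp/(2X)$. These terms contribute at most

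$$2\sum_{j\ge0}\Big(1+\frac{j^2p^2}{4X^2M}\Big)^{-1}\le2+\frac{2\pi X\sqrt M}p .$$

The last assertion follows because $M^{3/2}\log(2M)\le2m<p$ in the stated range.

(ii) Choose the $a_t$ independently and uniformly among the nonzero residues. For fixed $\xi\ne0$, the terms of the sum $\Sigma_\xi$ in (10) are independent and lie in $[0,1]$. Each has mean

$$\frac1N\sum_{s=1}^N\frac1{1+s^2/m}\le\frac2{\sqrt m},$$

so $\mathbf E\Sigma_\xi\le2m^{-\eta}$. Since $m^{\eta y}\le1+m^\eta y$ for $0\le y\le1$, we get $\mathbf E\,m^{\eta\Sigma_\xi}\le\exp(2)$. The probability that $\Sigma_\xi>3/\eta$ is thus at most $\exp(2)\,m^{-3}$. As $\Sigma_\xi=\Sigma_{-\xi}$, only $N<2m$ values of $\xi$ need be considered. Because $2\exp(2)\,m^{-2}<1$ for $m\ge8$, some choice of multipliers works for all of them. ■
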